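# ORACLE CALLS AND THE VALUE OF ONE REPLICATE IN EXPERIMENTAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch selection methods often see a design problem only through values of predictive information. We determine how many values are needed in the linear–Gaussian model. With $n$ candidates the objective has $O(n^2)$ parameters, yet exhaustive enumeration is optimal. With several targets and budget $k\ge3$, finding the best batch requires $\binom nk-1$ calls, even when answers are exact and queried sets may have any size. At order $k$, any fixed approximation factor requires $\Omega(\binom nk)$ calls with only $k+1$ targets. Allowing each call to repeat one measurement removes this barrier. On every instance, with any number of targets, $8n^2$ such calls recover the information of every feasible batch in polynomial time, and the quadratic rate is optimal. For one target, values of order three generically suffice without replicates, whereas order two fails on an open set of instances.

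## 1 INTRODUCTION

A batch acquisition method spends two budgets: measurements, and evaluations of the criterion that chooses them. Anonymous (2027) models these evaluations by an *order-$j$ oracle*, which returns the predictive information of any set of at most $j$ candidates. That paper shows that order $k-1$ can fail at budget $k$, while order $k$ succeeds by enumerating the batches. We ask how many calls are needed once the order is sufficient.

There is reason to expect few. Gaussian predictive information is a difference of two log-determinants, and each separately can be learned from $O(n^2)$ values (Rising et al., 2015). However, the two can cancel. We construct covariance matrices that agree in every principal minor except one. The resulting objective is proportional to batch size on every set but one, and that set is the optimal batch.

Our results identify this obstruction and a way around it. Enumeration is optimal to within one call (Theorem 3.3), also for evaluations of exact risk (Proposition 3.5). Asking what a batch would be worth if one of its measurements were taken twice separates the two determinants (Theorem 4.3). No additional measurement is purchased. For one target, order three suffices outside a null set (Theorem 5.1).

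For fixed $k\ge3$, the worst-case number of calls is therefore

$$\binom nk-O(1)\quad\text{without replicates},\qquad\Theta(n^2)\quad\text{with one replicate per call}.$$

At $n=200$ and $k=12$, our bounds are more than $6\times10^{18}$ calls and at most $320{,}000$ calls.

**Position within oracle complexity and matrix recovery.** Planting an exceptional set is the classical route to value-oracle lower bounds (Nemhauser & Wolsey, 1978; Chen et al., 2019). Those arguments choose from large classes of set functions. Here $2^n-1$ exact identities must hold within a model of quadratic dimension. We start from two signings of a cycle, a device used by Urschel et al. (2017) and Anonymous (2027, Theorem 3.1), and add a Markov chain that hides the sign from larger sets.

Recovering a matrix from its own principal minors is well studied (Engel & Schneider, 1980; Rising et al., 2015; Urschel et al., 2017; Brunel & Urschel, 2024). We borrow from this work the recovery of signs through chordless cycles. Aravind et al. (2026) recover an arbitrary matrix, up to its principal minors, from determinants with arbitrary diagonal shifts. A replicate is also a diagonal shift, but it changes one entry by a fixed amount, and our oracle reveals only a ratio involving two unknown matrices. We know of no earlier determination of the query complexity of this ratio.

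## 2 Predictive Information as a Ratio of Minors

We use the model of Anonymous (2027, Section 2 and Definition B.1) with unit costs. Responses are $y_x=\varphi_x^\top\beta+\varepsilon_x$, with $\beta\sim N(0,\rho^2I)$ and independent $N(0,\sigma^2)$ noise. The observed set $T$, the candidates $[n]$ and the targets $Q$ are disjoint. Predictive information and risk are

$$\psi(A)=I(y_Q;y_A\mid y_T),\qquad R(A)=\sum_{q\in Q}\operatorname{Var}(\varphi_q^\top\beta\mid y_T,y_A).$$

A *strategy* makes oracle calls and buys at most $k$ candidates, observing their responses. It may adapt and randomise. It does not see the feature rows.

Put $K=\operatorname{Cov}(y_{[n]}\mid y_T)$ and $L=\operatorname{Cov}(y_{[n]}\mid y_T,y_Q)$. Then

$$\psi(A)=\frac12\log\frac{\det K_A}{\det L_A},\qquad K-L=ZZ^\top,\qquad L\succeq\sigma^2I,\tag{1}$$

where $Z$ has $|Q|$ columns. We write $K_A$ for a principal submatrix and $Z_A$ for the rows of $Z$ in $A$. Empty determinants equal one.

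**Lemma 2.1 (Realisation).** *Every positive definite matrix $\Gamma$ indexed by $[n]\cup Q$ is the response covariance of an instance. In particular, every pair $K\succeq L\succ0$ with $\operatorname{rank}(K-L)\le m$ arises with $m$ targets. Finitely many such instances can share $\rho$ and $\sigma$.*

*Proof.* Take $T=\varnothing$, $\rho=1$ and $\sigma^2<\lambda_{\min}(\Gamma)$, and choose rows with Gram matrix $\Gamma-\sigma^2I$. For the second claim use $\Gamma=\begin{pmatrix}K&Z\\Z^\top&I\end{pmatrix}$, whose Schur complement is $L$. For the third, take the smallest $\sigma$. □

The *graph* of a symmetric matrix $M$ joins $i\ne j$ when $M_{ij}\ne0$. The *sign* of a cycle is the sign of the product of its entries. We use two standard facts.

- **(F1)** By the Leibniz expansion, $\det M$ depends only on the diagonal, the magnitudes $|M_{ij}|$ and the cycle signs. If the graph is a single cycle of length $c$, its sign enters only through the term $2(-1)^{c-1}\prod_eM_e$.
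- **(F2)** Signs multiply when cycles are added over $\mathbb F_2$. A chord splits a cycle into the sum of two shorter cycles, so chordless cycles span the cycle space.

## 3 Enumeration Lower Bounds

### 3.1 Two covariances that differ in one minor

**Lemma 3.1 (One exceptional minor).** *Let $H,Y$ be disjoint, with $|H|=k\ge3$ and $|Y|=t\ge0$, and let $0<\theta<1$. There are positive definite matrices $M^+,M^-$ on $H\cup Y$ such that $\det M^+_A=\det M^-_A$ for every $A\ne H$, whereas*

$$\det M^\pm_H=k+1-(k-1)\theta^2\mp2\theta.\tag{2}$$

*Proof.* Write $H=\{h_1,\dots,h_k\}$ and $Y=\{b_1,\dots,b_t\}$. Let $\xi_0,\dots,\xi_{t+1}$ be the Gaussian Markov chain with covariances $\theta^{|i-j|/(t+1)}$. Put $w_0=\xi_0$ and $w_k=\xi_{t+1}$. Let $w_1,\dots,w_{k-1}$ be standard Gaussians, independent of each other and of the chain. For $s=\pm1$, let $M^s$ be the covariance of

$$X_{h_i}=w_{i-1}-w_i\ \ (i<k),\qquad X_{h_k}=s\,w_{k-1}-w_k,\qquad X_{b_j}=\xi_j.$$

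These variables are linearly independent. Indeed, in a vanishing combination, inspecting $w_0,\dots,w_{k-1}$ in turn forces every coefficient on $H$ to vanish, and the chain is nondegenerate.

**The exceptional set is a cycle.** The matrix $M^s_H$ has diagonal $2$, and its graph is the cycle $h_1,\dots,h_k$. The edge $h_{k-1}h_k$ has entry $-s$, the edge $h_kh_1$ has entry $-\theta$, and the other edges have entry $-1$. In the determinant, permutations avoiding $h_kh_1$ contribute the path determinant $k+1$. Those transposing $h_k$ and $h_1$ contribute $-(k-1)\theta^2$. The two full cycles contribute $-2s\theta$. This proves (2).

**Every other set breaks the cycle.** Let $A\ne H$, and factor

$$\det M^s_A=\det\operatorname{Cov}(X_{A\cap Y})\cdot\det\operatorname{Cov}(X_{A\cap H}\mid X_{A\cap Y}).$$

The first factor does not involve $s$. Among the $w_i$, conditioning affects only $(w_0,w_k)$. Hence the second matrix has its graph inside the same cycle, and its diagonal and magnitudes do not depend on $s$.

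If $H\not\subseteq A$, a vertex of the cycle is missing. Otherwise $A$ meets $Y$, so the Markov property makes $w_0$ and $w_k$ conditionally independent, and the edge $h_kh_1$ is missing. In both cases the graph is a forest, and (F1) applies. □

### 3.2 Hiding the optimal batch

The difference $M^--M^+$ is indefinite, so this pair cannot yet serve as $(K,L)$. A diagonal rescaling repairs this and changes the log-ratio only by an additive function.

**Lemma 3.2 (Planted information).** *Let $k\ge3$, $0\le t\le n-k$ and $\Delta>0$. There are $c_1,\dots,c_n>0$ such that, for all disjoint $H,Y\subseteq[n]$ of sizes $k,t$, some instance with $\min\{n,k+t+1\}$ targets satisfies*

$$\psi(A)=\sum_{i\in A}c_i+\Delta\,\mathbf 1\{H\subseteq A,\ A\cap Y=\varnothing\}\qquad\text{for all }A\subseteq[n].\tag{3}$$

*For $t=n-k$ the $c_i$ can be equal. For $t=0$ they can be chosen independently of $\Delta$.*

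*Proof.* By (2), the ratio $\det M_H^-/\det M_H^+$ tends to $1$ as $\theta\to0$ and to infinity as $\theta\to1$. Choose $\theta$ so that it equals $e^{2\Delta}$. Choose distinct $d_1,\dots,d_n\in(0,1)$ with

$$\max_i d_i^2<\lambda_{\min}(M^-)/\lambda_{\max}(M^+).\tag{4}$$

This condition does not depend on where $H$ and $Y$ lie in $[n]$.

On the remaining candidates use the classical Szegő matrix $S_{ij}=1/(1-d_id_j)$. It is positive definite, being the Gram matrix of the independent sequences $(1,d_i,d_i^2,\dots)$. With $D=\operatorname{diag}(d_i)$, set

$$K=M^-\oplus S,\qquad L=D(M^+\oplus S)D.$$

The first block of $K-L$ is positive definite by (4). The second, if present, is the all-ones matrix. Lemma 2.1 supplies the instance, and Lemma 3.1 gives (3) with $c_i=-\log d_i$.

If $t=n-k$, the block $S$ is absent and the $d_i$ may coincide. If $t=0$, then $\lambda_{\max}(M^+)\le4$, while (2) shows that $M^-$ stays positive definite on the compact interval $0\le\theta\le1$. One choice of the $d_i$ then satisfies (4) for every $\theta$. □

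**Theorem 3.3 (Enumeration is optimal).** *Let $3\le k\le n$, and consider any strategy making at most $N$ calls.*

*(a) Even with an oracle of unrestricted order, there is an instance with $n$ targets on which the strategy buys an information-maximising batch with probability at most $(N+1)/\binom nk$.*

*(b) With an order-$j$ oracle and any $\alpha\in(0,1]$, there is an instance with at most $k+1$ targets on which it obtains an $\alpha$ fraction of the optimal information with probability at most $\big(N\binom jk+1\big)/\binom nk$.*

*Proof.* For (a), use Lemma 3.2 with $t=n-k$ and equal weights, so that

$$\psi(A)=c|A|+\Delta\mathbf 1\{A=H\}.$$

For (b), use $t=0$ and $\Delta>\alpha^{-1}\sum_ic_i$. In either case, success requires buying exactly $H$. Choose $H$ uniformly, and order it uniformly as $h_1,\dots,h_k$.

**Purchased responses do not locate the batch.** Given the set $H$, the random ordering makes $y_H$ exchangeable. Its law $\nu$ is that of a randomly permuted $N(0,M^-_H)$ vector, and does not depend on $H$. Revealing distinct coordinates of an exchangeable vector in an adaptive order gives the same law as revealing them in a fixed order.

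Define a reference run in which each call $A$ returns $\sum_{i\in A}c_i$, and successive purchases return successive coordinates of a sample from $\nu$. This run is independent of $H$. The true run can be coupled to agree with it until the strategy either buys outside $H$ or calls a set on which the indicator in (3) equals one.

**Each call tests few batches.** A purchase outside $H$ means failure. Success therefore requires the reference run to call an exceptional set or to buy exactly $H$. A call is exceptional for at most one choice of $H$ in (a), and for at most $\binom jk$ choices in (b). The final purchase accounts for one more choice. Averaging over $H$ proves both bounds. □

Since $\psi$ is monotone, $\binom nk$ calls always suffice. Thus (a) is sharp to within one call. At $k=\lfloor n/2\rfloor$, constant success probability requires $2^{n-O(\log n)}$ calls.

The next proposition, proved in Appendix A.1, shows that any objective of the form (3) needs at least $k-2$ targets. The count $k+1$ is therefore within three of the minimum for such objectives.

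**Proposition 3.4 (Targets needed to hide an interaction).** *With $m$ targets, if $\psi(A)=\sum_{i\in A}\psi(\{i\})$ whenever $|A|\le m+2$, then this identity holds for every $A$.*

### 3.3 Exact risk has the same barrier

Exchange and annealing methods are often compared by their number of risk evaluations. The same bounds govern any method that sees the design only through those evaluations and its purchases.

**Proposition 3.5 (Risk evaluations).** *Suppose the oracle returns $R(A)$, and allow $n$ targets. The bound of Theorem 3.3(a) holds for buying a minimum-risk batch. The bound of Theorem 3.3(b) holds for attaining any prescribed finite multiple of the minimum risk.*

*Proof.* For $K,J\succ0$, apply Lemma 2.1 with candidate covariance $K$, cross-covariance $J^{1/2}$ and target covariance $J^{1/2}K^{-1}J^{1/2}+I$. Taking $\sigma<1$, Gaussian conditioning gives

$$R(A)=n(1-\sigma^2)+\operatorname{tr}(K^{-1}J)-\operatorname{tr}(K_A^{-1}J_A).\tag{5}$$

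For the first claim take $Y=[n]\setminus H$, $K=(M^++M^-)/2$ and $J=M^-$. The matrices $M^\pm$ differ in one symmetric pair of entries. Hence $f(x)=\det(K+x(J-K))_A$ has degree at most two, and

$$f'(0)=\tfrac12\big(f(1)-f(-1)\big)=2\theta\,\mathbf 1\{A=H\}.$$

Jacobi's formula gives $\operatorname{tr}(K_A^{-1}J_A)=|A|+f'(0)/f(0)$. Thus $R(A)=R_0-|A|-\gamma\mathbf 1\{A=H\}$, with $R_0$ and $\gamma>0$ independent of $H$.

For the second claim, let $B$ be the adjacency matrix of the path $h_1,\dots,h_k$, with largest eigenvalue $x_0$. Let $E$ be the adjacency matrix of the single edge $h_1h_k$. The kernel of $x_0I-B\succeq0$ is spanned by a positive vector, on which the quadratic form of $E$ is positive. So $x_0I-B+\epsilon E\succ0$ for some $\epsilon>0$. For $x>x_0$, put

$$K=(xI-B)\oplus I,\qquad J=(xI-B+\epsilon E)\oplus I.$$

When both endpoints lie in $A$, the $(h_1,h_k)$ entry of $K_A^{-1}$ is $1/\det(xI-B)$ if $H\subseteq A$, and zero otherwise. By (5),

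$$R(A)=n(2-\sigma^2)-|A|+\gamma\mathbf 1\{H\not\subseteq A\},\qquad\gamma=2\epsilon/\det(xI-B).$$

Now $R(H)\le2n$, while every other feasible batch has risk at least $\gamma$, and $\gamma\to\infty$ as $x\downarrow x_0$.

In both families $K_H$ is a fixed matrix up to ordering, so the coupling in Theorem 3.3 applies. □

## 4 Exact Recovery with One Replicate

A *replicated oracle* answers calls $\psi(A)$ and, for $i\in A$, calls

$$\psi(A;i)=I(y_Q;y_A,y_i'\mid y_T),$$

where $y_i'$ repeats measurement $i$ with independent noise. The *support* of either call is $A$. We count exact real operations, including comparisons, square roots, exponentials and logarithms. Rescaling all responses changes no information value, so we set $\sigma=1$. The algorithm need not know the noise level.

### 4.1 Separating the determinants

Call $i$ *active in* $A$ if $\psi(A)>\psi(A\setminus i)$.

**Lemma 4.1 (Separation).** *If $i$ is active in $A$, then $\psi(A\setminus i)$, $\psi(A)$ and $\psi(A;i)$ determine both*

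$$\kappa=\frac{\det K_A}{\det K_{A\setminus i}}\qquad\text{and}\qquad\ell=\frac{\det L_A}{\det L_{A\setminus i}}.$$

*For either $M\in\{K,L\}$, the active elements are the indices of the nonzero rows of $M_A^{-1}Z_A$.*

*Proof.* The numbers $\kappa\ge\ell\ge1$ are conditional variances of $y_i$. The difference $y_i-y_i'$ is independent of the average of the two readings and all other responses. The average has noise variance $1/2$. Hence the three calls give

$$u=\frac\kappa\ell,\qquad u'=\frac{\kappa-1/2}{\ell-1/2}.$$

Activity means $\kappa>\ell$. In that case $u'>u$, and $\ell=(u'-1)/(2(u'-u))$, $\kappa=u\ell$.

Put $W=K_A^{-1}Z_A$ and $U=I-Z_A^\top W$, which is positive definite because $L_A\succ0$. The Woodbury identity gives

$$L_A^{-1}-K_A^{-1}=WU^{-1}W^\top,\qquad L_A^{-1}Z_A=WU^{-1}.$$

The $i$th diagonal entry of the first matrix is $1/\ell-1/\kappa$. This proves the second claim. □

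An inactive measurement gives $u=u'=1$, so we must find active ones. Call $i$ *visible* if $\psi(\{i\})>0$, equivalently $Z_i\ne0$. Row $i$ of $K$ equals row $i$ of $L$ when $i$ is invisible. The two graphs therefore agree on all pairs with an invisible endpoint.

A *stem* of $i$ is a path ending at $i$ whose first vertex is visible and whose other vertices are invisible. The *depth* $d(i)$ is the least number of vertices on such a path, or infinity if none exists. Visible vertices have depth one. In either graph, $d(j)\le d(i)+1$ for adjacent $i,j$.

**Lemma 4.2 (Probing through a stem).** *Let $M\in\{K,L\}$, and let $v$ have minimum and finite depth in a set $C$. Let $P$ be a shortest stem of $v$ with $v$ removed. Let $V\subseteq C$ contain $v$ and its neighbours in the graph of $M_C$.*

*(a) Some $i\in V$ is active in $P\cup C$.*

*(b) Suppose the diagonal entries and edge magnitudes of $K_P$ and $L_P$ are known. Then $|V|+2$ calls supported in $P\cup C$ find such an $i$ and determine both $\det K_C/\det K_{C\setminus i}$ and $\det L_C/\det L_{C\setminus i}$.*

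*Proof.* Put $A=P\cup C$ and $W=M_A^{-1}Z_A$. If $P$ is empty, row $v$ of $M_AW=Z_A$ is nonzero. This forces $W_i\ne0$ for some $i\in V$, proving (a) in this case.

Otherwise write $P=(p_1,\dots,p_r)$, so that $d(p_s)=s$. The depth inequality shows that $P$ induces a path and that only $p_r$ has neighbours in $C$. The only visible element of $A$ is $p_1$. Eliminating $C$ from $M_A$ leaves a positive definite tridiagonal matrix with nonzero off-diagonal entries. The corner entry of its inverse is nonzero, so

$$W_{p_r}=(M_A^{-1})_{p_rp_1}Z_{p_1}\ne0.$$

Row $v$ of $M_AW=Z_A$ now reads $M_{vp_r}W_{p_r}+\sum_{i\in V}M_{vi}W_i=0$. Since $M_{vp_r}\ne0$, this proves (a).

For (b), call $\psi(A)$ and every $\psi(A\setminus i)$ with $i\in V$. Then call $\psi(A;i)$ for one active $i$. If $P$ is empty, Lemma 4.1 finishes the proof.

Otherwise we remove the stem. For $C'\in\{C,C\setminus i\}$, let $D_s$ be the determinant of $K$ on $\{p_s,\dots,p_r\}\cup C'$, with $D_{r+1}=\det K_{C'}$. The matrices $K_A$ and $L_A$ differ only at $(p_1,p_1)$, by a known $\delta>0$. Therefore

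$$e^{-2\psi(P\cup C')}=1-\delta\,\frac{D_2}{D_1},\qquad D_s=K_{p_sp_s}D_{s+1}-K_{p_sp_{s+1}}^2D_{s+2}\quad(1\le s<r).$$

The first identity gives $D_2/D_1$. The recurrence then gives $D_{r+1}/D_1=\det K_{C'}/\det K_{P\cup C'}$. Combining the two choices of $C'$ with $\kappa$ from Lemma 4.1 gives the required ratio for $K$. Finally, $L_C=K_C$ because $C$ is invisible. □

### 4.2 Recovering every batch value

**Theorem 4.3 (Quadratic recovery).** *Let $2\le k\le n$. On every instance, with any number of targets, a deterministic polynomial-time algorithm makes at most $8n^2$ calls to the replicated oracle, each with support size at most $k$. It can then evaluate $\psi(A)$ for any $|A|\le k$ in polynomial time, without further calls.*

*Proof.* Call a set *rooted* if it contains a stem of each of its elements. For any $A$, let $A^\circ$ consist of the elements having a stem inside $A$. This set is rooted. The elements of $A\setminus A^\circ$ are invisible and have no neighbour in $A^\circ$. They form a common diagonal block of $K_A$ and $L_A$, so

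$$\psi(A)=\psi(A^\circ).\tag{6}$$

It suffices to recover $\det K_A$ and $\det L_A$ for rooted $A$ with $|A|\le k$. Every vertex of such a set has depth at most $k$. At most one has depth exactly $k$, since a stem of that vertex exhausts the set.

**Depths and magnitudes.** The $n$ singleton calls identify the visible vertices. Proceed in rounds $r=1,\dots,k$. At the start of round $r$, we know every vertex $i$ of depth at most $r$ and a shortest stem $P_i$ for it. We also know all diagonal entries and magnitudes among vertices of depth below $r$.

1. For each $j$ of depth $r$, apply Lemma 4.2 with $C=V=\{j\}$. Three calls of support size at most $r$ give $K_{jj}$ and $L_{jj}$. One of these calls is $\psi(P_j)$.
2. For each pair with $d(j)=r$ and $d(i)\le\min\{r,k-1\}$, apply the lemma with $C=V=\{i,j\}$ and $v=i$. Four calls of support size at most $d(i)+1\le k$ give both $2\times2$ determinants, hence $|K_{ij}|$ and $|L_{ij}|$.
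3. If $r<k$, call $\psi(P_i\cup\{j\})$ for each $i$ of depth $r$ and each $j$ not yet reached. If $K_{ij}\ne0$, this set is a shortest stem of $j$, and $j$ is active by Lemma 4.2(a). Otherwise $j$ is invisible and isolated in the set, hence inactive. This finds all vertices of depth $r+1$, with shortest stems.

We now know all diagonal entries and magnitudes within rooted sets of size at most $k$. We can also compute $A^\circ$ whenever $|A|\le k$.

**The cycles that matter.** Fix $M\in\{K,L\}$. Let $G$ be the known part of its graph: the vertices of depth at most $k$, and the edges with an endpoint of depth below $k$. Call a cycle of $G$ *affordable* if it lies in a rooted set of size at most $k$. On such a set, $G$ agrees with the graph of $M$. Splitting an affordable cycle along a chord gives two affordable cycles.

If $C$ is affordable and $v$ has minimum depth on $C$, then

$$|C|+d(v)-1\le k.\tag{7}$$

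To see this, follow a stem inside the rooted set until it first meets $C$. It has used at least $d(v)-1$ vertices outside $C$.

If $C$ is also chordless, apply Lemma 4.2 with $V$ consisting of $v$ and its two neighbours on $C$. By (7), the five calls have support size at most $k$. The set $C\setminus i$ induces a path, so its determinant is already known. We obtain $\det M_C$, and (F1) gives the sign of $C$.

**Choosing a basis.** We adapt the shortest-path generators of Horton (1987). For each vertex $v$ of $G$, take a breadth-first tree from $v$. List the fundamental cycle of every non-tree edge $xy$ satisfying

$$d(v)+\operatorname{dist}_G(v,x)+\operatorname{dist}_G(v,y)\le k.\tag{8}$$

Each listed cycle is affordable. Indeed, $P_v$ together with the two tree paths is a connected set containing a visible vertex, hence is rooted, and has at most $k$ vertices.

Conversely, let $C$ be affordable, with minimum-depth vertex $v$. Each edge $xy$ of $C$ has $\operatorname{dist}_G(v,x)+\operatorname{dist}_G(v,y)\le|C|-1$, so (7) implies (8). Since $C$ is the sum of the fundamental cycles of its non-tree edges, the list spans all affordable cycles.

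While some listed cycle lies outside the span of the cycles already measured, split it along chords. At each split keep a part outside that span. Measure the sign of the resulting chordless cycle. Each measurement increases the dimension, so there are at most $\binom n2$ of them. The list has $O(n^3)$ members, and all span tests use Gaussian elimination over $\mathbb F_2$.

**Reconstruction and call count.** Solve the linear system for edge signs that reproduce the measured cycle signs. It is consistent because the true signs solve it. Combine a solution with the known diagonal and magnitudes to form $\widehat M$, setting unknown entries to zero. By (F1) and (F2), $\det\widehat M_A=\det M_A$ on every rooted set of size at most $k$. Doing this for both $K$ and $L$ gives $\psi$ through (1) and (6).

Singleton calls and step 1 use at most $4n$ calls. Steps 2 and 3 use at most $5\binom n2$, and the two sign recoveries use at most $10\binom n2$. The total is at most $8n^2$. □

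These calls determine an optimal batch. The remaining search is offline and still contains sparse approximation, which is NP-hard (Natarajan, 1995).

The support bound cannot be reduced. On any target together with at most $k-1$ candidates, the two instances of Anonymous (2027, Theorem 3.1) have covariances related by a diagonal sign conjugation. Changing a diagonal entry preserves that relation, so replicates do not distinguish them. The number of calls is also optimal, as proved in Appendix A.2.

**Proposition 4.4 (Matching quadratic bounds).** *The following hold for the replicated oracle, already with one target.*

*(a) A deterministic algorithm that recovers $\psi$ on all pairs needs at least $\binom n2$ calls in the worst case, whatever their supports.*

*(b) For $k\ge2$, a strategy making $N$ calls of support size at most $k$ buys an optimal batch with probability at most $(N+1)\binom k2/\binom n2$ on some instance.*

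## 5 One Target without Replicates

For one target, standardise the responses given $y_T$. Let $\Sigma$ be the candidate correlation matrix and $z$ the vector of correlations with $y_q$. The oracle is equivalent to

$$F(A)=1-e^{-2\psi(A)}=z_A^\top\Sigma_A^{-1}z_A.$$

By Lemma 2.1, instances range over all positive definite joint correlation matrices.

**Theorem 5.1 (The generic order is three).** *(a) For $n\ge3$, outside a set of Lebesgue measure zero, at most $n^2$ nonadaptive calls of order three determine $\psi$ on every set.*

*(b) For every $\Lambda>1$, there is a nonempty open set of six-candidate instances, each having a twin with the same order-two values and the following property. Every batch of three leaves predictive variance more than $\Lambda$ times the optimum in at least one of the two instances.*

*Proof.* Discard instances with some $z_i=0$, and change candidate signs so that every $z_i>0$. Singleton calls give $a_i=z_i^2$. The pair value $F_{ij}$ shows that $\Sigma_{ij}$ solves

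$$F_{ij}x^2-2z_iz_jx+a_i+a_j-F_{ij}=0.$$

Call the passage to the other root, $x\mapsto2z_iz_j/F_{ij}-x$, a *flip*. It is a rational involution that preserves all order-two values. It exchanges $0$ and $\tau_{ij}=2z_iz_j/(a_i+a_j)$.

For a graph $G$ on three vertices, let $\Sigma^G$ have off-diagonal entries $\tau_{ij}$ on edges and zero elsewhere. If $G$ has at most one edge, the triple has value $a_1+a_2+a_3$. If $G$ is a two-edge path with centre $3$, put $x_i=2a_i/(a_i+a_3)$ for $i=1,2$. Then $\tau_{i3}z_i=x_iz_3$ and $\tau_{i3}^2=x_i(2-x_i)$. Conditioning on the two leaves gives

$$F(\{1,2,3\})=a_1+a_2+a_3\,\frac{(1-x_1-x_2)^2}{(1-x_1-x_2)^2-2x_1x_2}.\tag{9}$$

The denominator is $\det\Sigma^G$. When it is positive, (9) exceeds $a_1+a_2+a_3$.

**Triples resolve the flips.** Choose the $a_i$ so far apart that all eight matrices $\Sigma^G$ are positive definite. For every nonempty set $E$ of pairs, some $G$ has at most one edge while $G\triangle E$ has exactly two. The change in the triple value caused by flipping $E$ is therefore a nonzero rational function of $(\Sigma,z)$. Outside the zeros and poles of finitely many such functions, each triple value selects the correct root for its three pairs.

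Call all singletons, all pairs, and all triples containing candidate $1$. These $n^2-n+1$ calls determine $(\Sigma,z)$, proving (a).

**Pairs can miss a nearly exact predictor.** Take two independent triples with the same scores $a_1=a_2$ and $a_3$. Give the first the path correlations and the second identity correlations. Fix $0<\eta<1/(4\Lambda)$. Let $x_1=x_2$ increase towards $1/(2+\sqrt2)$, scaling the $a_i$ so that (9) stays equal to $1-\eta$.

The denominator in (9) tends to zero and the numerator does not, so every $a_i$ tends to zero. Eventually $F([6])<1$, and the joint correlation matrix is positive definite. On every other triple $F$ is additive, hence eventually below $1/2$. Thus the first triple leaves predictive variance $\eta$, and every other triple leaves more than $1/2$.

Flipping the two path pairs in both triples exchanges the roles of the triples and preserves all order-two values. The flips are continuous and all comparisons are strict, so the conclusion persists on a neighbourhood. □

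Some exceptional set is unavoidable if the aim is to recover $\Sigma$. For distinct $a_i>0$ with $\sum_ia_i<1$, take the Cauchy correlation matrix $\Sigma_{ij}=2z_iz_j/(a_i+a_j)$. It satisfies the classical identity $\operatorname{diag}(a)\Sigma+\Sigma\operatorname{diag}(a)=2zz^\top$. Restricting to $A$, multiplying by $\Sigma_A^{-1}$ and taking traces gives $F(A)=\sum_{i\in A}a_i$. Independent candidates give exactly the same values.

## 6 Conclusion

Gaussian predictive information can hide its optimal batch from every other evaluation, so no black-box method improves on enumeration in the worst case. One hypothetical replicate per call makes every instance recoverable from quadratically many values. The lower bounds hold even for exact answers. The recovery results use that exactness, and we make no claim about their numerical stability.

Our enumeration bounds use several targets. For one target we obtain quadratic bounds with replicates on every instance, and without replicates on almost every instance. The worst case for one target without replicates remains open.

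## A PROOFS

### A.1 The number of targets

*Proof of Proposition 3.4.* Put $d_i=\sqrt{L_{ii}/K_{ii}}\in(0,1]$, $D=\operatorname{diag}(d_i)$ and $L'=D^{-1}LD^{-1}$. Additivity on $A$ is equivalent to $\det K_A=\det L'_A$. Suppose $H$ is a minimal set on which it fails, so $|H|\ge m+3$.

The matrices $K_H$ and $L'_H$ have equal diagonals and magnitudes, hence the same graph. By (F1), they give the same sign to every chordless cycle on a proper subset of $H$. If all chordless cycles were of this kind, (F1) and (F2) would make the two determinants equal. The graph is therefore a single chordless cycle through $H$.

Off the diagonal, $(K-L)_H$ vanishes outside this cycle, and its entries on the cycle are $K_{ij}(1\pm d_id_j)$. If some $d_i=1$, positive semidefiniteness makes row $i$ of $K-L$ zero, which forces $d_j=1$ at both neighbours. Propagating around the cycle gives $K_H=L_H=L'_H$, a contradiction.

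So every cycle entry of $K-L$ is nonzero. Deleting one vertex leaves a tridiagonal matrix of size $|H|-1$ with nonzero off-diagonal entries, whose rank is at least $|H|-2$. Hence $m\ge|H|-2\ge m+1$, a contradiction. □

### A.2 Quadratic lower bounds

*Proof of Proposition 4.4.* Use unit-variance responses and one target, whose covariance with every candidate is a small fixed $\epsilon>0$. Choose a common $\sigma$ in each family below.

(a) Let $K$ range over a small open ball of correlation matrices around $I$, which has dimension $\binom n2$. The pair value $F(\{i,j\})=2\epsilon^2/(1+K_{ij})$ determines $K_{ij}$.

Suppose $N<\binom n2$ calls suffice. There are finitely many sequences of at most $N$ calls, and the answers to each form an analytic function of $K$. Choose $K$ at which all these functions have their maximal, hence locally constant, rank. Apply the constant-rank theorem to the sequence used by the algorithm on $K$. It gives $K'\ne K$ with the same answers. The algorithm behaves identically on the two instances, although their pair values differ.

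(b) Let $K=I$, except that $K_{ij}=K_{ji}=-1/2$ on a uniformly chosen pair. Then

$$F(A)=\epsilon^2\big(|A|+2\cdot\mathbf 1\{i,j\in A\}\big),$$

so every optimal batch contains the pair. Couple the run with the run on $K=I$. Calls whose support omits $i$ or $j$ have the same answers, with or without a replicate. Purchased responses agree until both $i$ and $j$ have been bought. Success therefore requires the pair to lie in one of the $N$ supports or in the final purchase of the reference run. These sets cover at most $(N+1)\binom k2$ pairs. □
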